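# A Short Proof that Myopic Adjustment Leads to Minimal Curb Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the long-run convergence theorem of Kosfeld, Droste, and Voorneveld (2002). For every finite normal-form game with acyclic strict preferences and every adjustment rate strictly between zero and one, the averaged transition kernels of their myopic process converge uniformly, and the limit is concentrated on the faces of the minimal curb sets. As in their paper, curb sets are defined by best replies to pure-strategy profiles. The original proof relies on Norman's ergodic theory of distance-diminishing processes. We replace that theory by one Lipschitz estimate and one maximum principle, each proved in a few lines. The same two lemmas show that realized play almost surely ends up inside a minimal curb set, and that the kernels converge without averaging. *Journal of Economic Literature* Classification Numbers: C72, D83.

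## 1 Introduction

In this paper, we revisit the adjustment process of Kosfeld, Droste, and Voorneveld (2002), henceforth KDV. A finite game is played repeatedly. After each round, every player moves a fixed fraction $\theta\in(0,1)$ of his probability mass to the best replies against the profile he has just observed. KDV show that, over a finite horizon and under slow adjustment, the process follows a differential equation whose steady states are the best-reply matching equilibria. Their deepest result, which we take as their main theorem, concerns the long run at a fixed rate $\theta$. The averaged transition kernels converge uniformly, and the limit is concentrated on the faces of the minimal curb sets (their Propositions 6 and 9).

The only earlier proof we know is the original one. It takes four facts from Norman (1968, 1972): the averaged kernels converge, minimal closed absorbing sets exist, there are finitely many of them, and the limit is a mixture of stationary distributions on these sets. Two further lemmas then place each of these sets in the face of a minimal curb set.

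Our proof does not need minimal absorbing sets or an ergodic decomposition. Consider a continuous function of the state that does not decrease in expectation, and take a maximizer with the largest support. Adjustment never removes a strategy from the support, so this support must be a curb set. Repeating one suitable outcome then leads, through maximizers, toward a prescribed point in the face of a minimal curb set. It follows that a single finite measure on these faces dominates all limit distributions. This domination gives both the concentration and the uniformity asserted by KDV.

The analytical tools have a long history. The Lipschitz estimate is the inequality of Doeblin and Fortet (1937), on which Norman's theory is also built. Our argument for the convergence of averages is the classical mean ergodic argument (cf. Eberlein, 1949). See Rosenblatt (1964) and Sine (1968) for the corresponding theory of Markov operators. Maximum principles for invariant functions, and their use for absorption probabilities, are also well known; see Norman (1968) and Conze and Raugi (1990). Ladjimi and Peigné (2017) evaluate invariant functions along contracting sequences of maps, as we do. Their general theorem assumes a uniform lower bound on the probabilities of the maps, which is not available here.

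On the game-theoretic side, the link between absorbing sets and curb sets is Lemma 7 of KDV. Enlarging a set of strategies until it is closed under best replies is familiar from finite-memory models such as Hurkens (1995). Aurell and Karreskog (2020) obtain concentration near minimal curb sets for a related two-player process with vanishing mistakes. What we contribute is the combination of a maximizer with largest support and the domination argument, which makes the general theory unnecessary.

Section 2 recalls the model. Section 3 derives the finite-time approximation by a standard estimate, so that this result, too, is obtained without Norman's theorems. Section 4 proves the main theorem and is independent of Section 3. Section 5 concludes. The appendix shows that averaging can be dropped.

## 2 Model

Let $G=\langle N,(S_i)_{i\in N},(\succeq_i)_{i\in N}\rangle$ be a game with players $N=\{1,\dots,n\}$, nonempty finite strategy sets $S_i$, and reflexive preferences $\succeq_i$ on $S=\prod_i S_i$ whose asymmetric parts $\succ_i$ are acyclic. Acyclicity ensures that the best-reply sets
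$$B_i(s_{-i})=\{s_i\in S_i\mid \text{no } \tilde s_i\in S_i \text{ satisfies } (\tilde s_i,s_{-i})\succ_i(s_i,s_{-i})\}$$
are nonempty. We use nothing else about preferences. Write $B(s)=\prod_iB_i(s_{-i})$.

Let $\Delta$ be the compact convex set of mixed-strategy profiles $\sigma=(\sigma_1,\dots,\sigma_n)$, with distance
$$\|\sigma-\tau\|=\sum_{i\in N}\sum_{s_i\in S_i}|\sigma_i(s_i)-\tau_i(s_i)|.$$
Put $\sigma(s)=\prod_i\sigma_i(s_i)$. The support $\operatorname{supp}(\sigma)=\{s\in S\mid\sigma(s)>0\}$ is a product set. Let $b(s)\in\Delta$ be the profile in which each player $i$ mixes uniformly over $B_i(s_{-i})$.

Fix $0<\theta<1$. In period $k\in\mathbb N_0$, given the past, the outcome $s^k$ equals $s$ with probability $\sigma^k(s)$. The next state is
$$\sigma^{k+1}=T_{s^k}\sigma^k,\qquad\text{where}\quad T_s\sigma=(1-\theta)\sigma+\theta\, b(s).\tag{1}$$
This is the adjustment rule of KDV.

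A nonempty product set $C=\prod_iC_i\subset S$ is a *curb set* if $B(s)\subset C$ for all $s\in C$. This is KDV's ordinal version of the notion of Basu and Weibull (1991). The *face* of $C$ is $\Delta(C)=\{\sigma\in\Delta\mid\operatorname{supp}(\sigma)\subset C\}$. By (1), the process never leaves the face of a curb set.

Let $\mathcal C(G)$ be the collection of curb sets that are minimal under inclusion. By finiteness, every curb set, in particular $S$, contains a minimal one. A nonempty intersection of curb sets is a curb set. Hence distinct minimal curb sets are disjoint, and so are their faces.

## 3 Behavior in Finite Time

For $0<\eta\le1$, let $\sigma^{\eta,k}$ be the process (1) with $\theta$ replaced by $\eta\theta$. Its expected increment at $\sigma$ is $\eta v(\sigma)$, where
$$v(\sigma)=\theta\,(r(\sigma)-\sigma),\qquad r(\sigma)=\sum_{s\in S}\sigma(s)b(s)\in\Delta .$$
The dynamical system of KDV is
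$$\frac{d\hat\sigma^t}{dt}=v(\hat\sigma^t).\tag{2}$$
Its steady states are the fixed points of $r$, which by definition are the best-reply matching equilibria.

The polynomial map $r$ is Lipschitz on $\Delta$. For each $\hat\sigma^0\in\Delta$, Picard iteration of $\hat\sigma^t=e^{-\theta t}\hat\sigma^0+\int_0^t\theta e^{-\theta(t-u)}r(\hat\sigma^u)\,du$ stays in $\Delta$ and yields the unique solution of (2) for all $t\geq0$.

The following is Proposition 1 of KDV. The proof is the usual second-moment estimate of stochastic approximation, and we claim no novelty for it.

**Proposition 1** *Suppose $\sigma^{\eta,0}=\hat\sigma^0$ for all $\eta$. If $\eta\to0$ and $k\eta\to t<\infty$, then $\sigma^{\eta,k}\to\hat\sigma^t$ in mean square, and hence in probability.*

**Proof.** Put $e_k=\sigma^{\eta,k}-\hat\sigma^{k\eta}$, and let $|\cdot|$ be the Euclidean norm. Since $v$ is bounded and Lipschitz on $\Delta$, we have $\hat\sigma^{(k+1)\eta}-\hat\sigma^{k\eta}=\eta v(\hat\sigma^{k\eta})+O(\eta^2)$, uniformly in $k$. So there is a constant $c$, independent of $k$ and $\eta$, with
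$$|e_{k+1}-e_k|\le c\eta,\qquad \big|E[e_{k+1}-e_k\mid\sigma^{\eta,k}]\big|\le c\eta|e_k|+c\eta^2 .$$
Expand $|e_k+(e_{k+1}-e_k)|^2$ and use that $|e_k|$ is bounded. For another such constant $L$, this gives
$$E|e_{k+1}|^2\le(1+L\eta)E|e_k|^2+L\eta^2.$$
By induction, $E|e_k|^2+\eta\le\eta(1+L\eta)^k\le\eta e^{Lk\eta}$. The right-hand side tends to $0$, and $\hat\sigma^{k\eta}\to\hat\sigma^t$. $\square$

## 4 Asymptotic Behavior

We return to the process (1) with fixed $\theta$. For Borel sets $A\subset\Delta$, let
$$K^k(\sigma,A)=\Pr(\sigma^k\in A\mid\sigma^0=\sigma),\qquad \bar K^k=\frac1{k+1}\sum_{j=0}^kK^j .$$
Following KDV, stochastic kernels $Q^k$ *converge uniformly* to a stochastic kernel $K^\infty$ if for every Borel set $A$ and every $\varepsilon>0$ there is a $k_0$ such that
$$K^\infty(\sigma,\operatorname{int}A)-\varepsilon\le Q^k(\sigma,A)\le K^\infty(\sigma,\operatorname{cl}A)+\varepsilon\tag{3}$$
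for all $k\ge k_0$ and all $\sigma\in\Delta$. Interiors are taken relative to $\Delta$.

Besides basic measure theory, we use three textbook facts about continuous functions on $\Delta$ with the supremum norm $\|\cdot\|_\infty$.

- A closed, bounded, equicontinuous set of functions is compact (Arzelà–Ascoli).
- The polynomials are dense (Weierstrass).
- Every positive linear functional is integration against a unique finite Borel measure (Riesz).

The transition operator of the process is
$$Uf(\sigma)=\sum_{s\in S}\sigma(s)f(T_s\sigma).$$
It is linear and positive, fixes constants, and does not increase $\|\cdot\|_\infty$.

Let $\mathcal L$ be the set of functions $f:\Delta\to[-1,1]$ with $|f(\sigma)-f(\tau)|\le\|\sigma-\tau\|/\theta$ for all $\sigma,\tau\in\Delta$. This set is convex, compact, and closed under pointwise limits. The first lemma shows that $U$ preserves it.

**Lemma 2** *If $f_s\in\mathcal L$ for all $s\in S$, then $\sigma\mapsto\sum_s\sigma(s)f_s(T_s\sigma)$ belongs to $\mathcal L$. In particular, $U\mathcal L\subset\mathcal L$.*

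**Proof.** The function takes values in $[-1,1]$. Changing one player's strategy at a time shows that $\sum_s|\sigma(s)-\tau(s)|\le\|\sigma-\tau\|$. Also, $\|T_s\sigma-T_s\tau\|=(1-\theta)\|\sigma-\tau\|$. Hence the values at $\sigma$ and $\tau$ differ by at most
$$\sum_s|\sigma(s)-\tau(s)|+\sum_s\tau(s)\,|f_s(T_s\sigma)-f_s(T_s\tau)|\le\Big(1+\frac{1-\theta}{\theta}\Big)\|\sigma-\tau\|=\frac{\|\sigma-\tau\|}\theta.\qquad\square$$

The second lemma is the maximum principle. For each $C\in\mathcal C(G)$, fix one outcome $s^C\in C$ and put $z_C=b(s^C)\in\Delta(C)$.

**Lemma 3** *A continuous function $h:\Delta\to\mathbb R$ with $h\le Uh$ attains its maximum at one of the points $z_C$, $C\in\mathcal C(G)$.*

**Proof.** If $\sigma$ is a maximizer, then so is $T_s\sigma$ for every $s\in\operatorname{supp}(\sigma)$, because $h(\sigma)\le\sum_s\sigma(s)h(T_s\sigma)$.

Choose a maximizer $\sigma$ whose support $D$ has as many elements as possible. For $s\in D$, the support of the maximizer $T_s\sigma$ contains $D\cup B(s)$, so $B(s)\subset D$. Thus $D$ is a curb set and contains some $C\in\mathcal C(G)$.

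Now apply $T_{s^C}$ repeatedly to $\sigma$. Supports never shrink, so $s^C$ stays in the support and every iterate is a maximizer. The iterates converge to $z_C$, which is therefore a maximizer too. $\square$

We can now prove the main theorem, Propositions 6 and 9 of KDV.

**Proposition 4** *For every game $G$ as in Section 2 and every $0<\theta<1$, the kernels $\bar K^k$ converge uniformly to a stochastic kernel $K^\infty$, and*
$$\sum_{C\in\mathcal C(G)}K^\infty(\sigma,\Delta(C))=1\qquad\text{for all }\sigma\in\Delta.$$

**Proof.** *Step 1: the limit.* Let $V_k=\frac1{k+1}\sum_{j=0}^kU^j$, so that $V_kf(\sigma)=\int f\,d\bar K^k(\sigma,\cdot)$. For $f\in\mathcal L$, Lemma 2 keeps the sequence $V_kf$ in the compact set $\mathcal L$. Since $\|UV_kf-V_kf\|_\infty\le2/(k+1)$, its limit points are fixed by $U$. The operators $V_k$ commute, so any two limit points $h,h'$ satisfy
$$h-h'=V_l(h-V_kf)+V_k(V_lf-h')\qquad\text{for all }k,l.$$
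The right-hand side has norm at most $\|h-V_kf\|_\infty+\|V_lf-h'\|_\infty$, which can be made arbitrarily small. Hence $h=h'$, and $V_kf$ converges uniformly to a continuous function $Vf$ with $UVf=Vf$.

Every polynomial is a multiple of a member of $\mathcal L$, and the $V_k$ do not increase norms. The conclusion therefore extends to all continuous $f$. By the Riesz theorem, $Vf(\sigma)=\int f\,dK^\infty(\sigma,\cdot)$ for a probability measure $K^\infty(\sigma,\cdot)$.

For a nonempty closed set $A$, the continuous functions
$$f_m=\max\{0,\,1-m\operatorname{dist}(\cdot,A)\}\tag{4}$$
decrease to $1_A$, so $K^\infty(\cdot,A)=\lim_mVf_m$ is measurable. The $\pi$–$\lambda$ theorem extends this to all Borel sets. Thus $K^\infty$ is a stochastic kernel.

*Step 2: domination.* Put $\mu_C=K^\infty(z_C,\cdot)$ and $\nu=\sum_{C\in\mathcal C(G)}\mu_C$. For continuous $f\ge0$, Lemma 3 gives
$$Vf(\sigma)\le\max_CVf(z_C)\le\int f\,d\nu.$$
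By the Riesz theorem, this means that
$$K^\infty(\sigma,\cdot)\le\nu\qquad\text{for all }\sigma\in\Delta.\tag{5}$$
The process started at $z_C$ stays in $\Delta(C)$. Hence $Vf(z_C)=0$ for $f=\operatorname{dist}(\cdot,\Delta(C))$, that is, $\mu_C(\Delta(C))=1$. So $\nu$ vanishes outside the disjoint faces $\Delta(C)$, and by (5) so does $K^\infty(\sigma,\cdot)$. This proves the stated equality.

*Step 3: uniformity.* It suffices to prove the upper bound in (3) for nonempty closed $A$. The general upper bound follows by taking closures, and the lower bound by taking complements. With $f_m$ as in (4), choose $m$ such that $\int(f_m-1_A)\,d\nu\le\varepsilon/2$. By Step 1 and (5), there is a $k_0$ such that for all $k\ge k_0$ and all $\sigma$,
$$\bar K^k(\sigma,A)\le V_kf_m(\sigma)\le Vf_m(\sigma)+\frac\varepsilon2\le K^\infty(\sigma,A)+\varepsilon.\qquad\square$$

This completes the proof of the main theorem. KDV also interpret it as a statement about individual paths of play. That statement follows directly from the two lemmas. Let $g_C(\sigma)$ be the probability, starting from $\sigma$, that $s^k\in C$ for all but finitely many $k$.

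**Proposition 5** *Under the assumptions of Proposition 4, for every $\sigma\in\Delta$,*
$$\sum_{C\in\mathcal C(G)}g_C(\sigma)=1\qquad\text{and}\qquad K^\infty(\sigma,\cdot)=\sum_{C\in\mathcal C(G)}g_C(\sigma)\,\mu_C .$$
*If $\sigma$ has full support, then $g_C(\sigma)>0$ for every $C\in\mathcal C(G)$.*

**Proof.** For a measurable set $H$ of outcome sequences, let $p_H(\sigma)$ be its probability starting from $\sigma$, and let $H_s=\{\omega\mid(s,\omega)\in H\}$. Conditioning on the first outcome gives
$$p_H(\sigma)=\sum_s\sigma(s)\,p_{H_s}(T_s\sigma).\tag{6}$$
By Lemma 2 and induction, $p_H\in\mathcal L$ whenever $H$ depends on finitely many outcomes. Since $\mathcal L$ is closed under pointwise limits, the monotone class theorem gives $p_H\in\mathcal L$ for all $H$. In particular, $g_C$ is continuous.

The event defining $g_C$ satisfies $H_s=H$, so $Ug_C=g_C$ by (6). Moreover, $g_C(z_C)=1$, and $g_C(z_{C'})=0$ for $C'\ne C$.

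Let $h$ be continuous with $Uh=h$. Then $h-\sum_Ch(z_C)g_C$ is continuous, is fixed by $U$, and vanishes at every $z_C$. Applying Lemma 3 to this function and to its negative yields
$$h=\sum_{C\in\mathcal C(G)}h(z_C)\,g_C.\tag{7}$$
The two equalities are the cases $h=1$ and $h=Vf$.

If $\sigma$ has full support, each state $(T_{s^C})^k\sigma$ is reached with positive probability in period $k$. These states converge to $z_C$, where $g_C=1$. Taking $k$ large, we obtain $g_C(\sigma)=U^kg_C(\sigma)>0$. $\square$

Once the outcomes remain in $C$, the probability of each strategy outside $C_i$ shrinks by the factor $1-\theta$ in every period. Hence $\sigma^k$ almost surely approaches the face of a single minimal curb set.

As an example, consider a two-player coordination game, where both players have the same strategies and the unique best reply is to copy the opponent. The minimal curb sets are the singletons $\{(x,x)\}$. The function $h(\sigma)=\frac12(\sigma_1(x)+\sigma_2(x))$ is fixed by $U$. It equals $1$ at $(x,x)$ and $0$ at every other profile $(y,y)$. By (7), play settles on $(x,x)$ with probability $\frac12(\sigma^0_1(x)+\sigma^0_2(x))$, for every $0<\theta<1$.

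## 5 Conclusion

We have derived the long-run theorem of KDV from two features of the adjustment rule. Because $\theta>0$, each update is a contraction, which gives the Lipschitz estimate. Because $\theta<1$, supports never shrink, which forces a maximizer with largest support to be supported on a curb set. Together, these facts give convergence of the averaged kernels, concentration on the faces of the minimal curb sets, and almost sure absorption, without a classification of the absorbing sets of the process.

## Appendix

Two more applications of Lemma 3 remove the averaging from Proposition 4. This strengthening is not used above.

**Proposition 6** *Under the assumptions of Proposition 4, the kernels $K^k$ converge uniformly to $K^\infty$.*

**Proof.** Fix $f\in\mathcal L$ and define
$$W(\sigma,\tau)=\limsup_k|U^kf(\sigma)-U^kf(\tau)|,\qquad w(\sigma)=\limsup_k|U^{k+1}f(\sigma)-U^kf(\sigma)|.$$
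Both functions are Lipschitz by Lemma 2. The triangle inequality gives
$$W(\sigma,\tau)\le\sum_{s,s'}\sigma(s)\tau(s')W(T_s\sigma,T_{s'}\tau),\qquad w\le Uw,\qquad w(\sigma)\le\sum_s\sigma(s)W(T_s\sigma,\sigma).$$

Let $C\in\mathcal C(G)$. Two independent copies of the process on $\Delta(C)$ form a process of type (1) with $2n$ players. Each copy of player $i$ has strategy set $C_i$ and responds to his own group according to $B_i$. Lemma 3 applies to this system, since its proof requires only nonempty reply sets.

The curb sets of the doubled system are products of two curb subsets of $C$, so $C\times C$ is the only one. Choose $(s^C,s^C)$ as its fixed outcome. By the first inequality and Lemma 3, $W\le W(z_C,z_C)=0$ on $\Delta(C)\times\Delta(C)$.

The third inequality now gives $w(z_C)=0$ for every $C$. By the second inequality and Lemma 3, $w=0$ on $\Delta$.

Let $h$ be a uniform limit point of $U^kf$ in the compact set $\mathcal L$. Since $w=0$, we have $Uh=h$. Hence $\|U^kf-h\|_\infty$ is nonincreasing and tends to $0$. Taking averages shows that $h=Vf$. By density, $U^kf\to Vf$ uniformly for every continuous $f$. Step 3 of the proof of Proposition 4 now applies with $K^k$ and $U^k$ in place of $\bar K^k$ and $V_k$. $\square$
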